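# A short convergence proof for the Kremers–Talman algorithm for the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

Kremers and Talman gave a pivoting algorithm for the linear complementarity problem which starts at any nonnegative vector and ends in a solution or in a secondary ray of Lemke's system. It therefore converges under every condition that excludes such rays. Their proof uses a subdivision of the orthant, two pivot systems and six cases. We show that for nondegenerate data their path is generated by the ordinary complementary pivot rule in a single linear system. Convergence then follows from Lemke's path argument and a comparison of signs. With lexicographic tie-breaking the convergence proof covers degenerate data as well.

*Key words:* Linear complementarity problem, complementary pivoting, arbitrary starting point, stationary point.

## 1. Introduction

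Given an $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$, the *linear complementarity problem* LCP$(q,M)$ asks for a vector $z$ with

$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^{\mathrm T}(Mz+q)=0. \tag{1.1}$$

The algorithm of Lemke [8] starts at $z=0$ and follows solutions of

$$\mu=Mz+q+\theta e,\qquad z\ge0,\quad \mu\ge 0,\quad \theta\ge 0,\qquad z^{\mathrm T}\mu=0, \tag{1.2}$$

where $e$ is the vector of ones. It either reaches $\theta=0$ or ends in a *secondary ray*, that is, a half-line of solutions of (1.2) on which $\theta>0$ and $z$ is not constant. The classical convergence theorems give conditions under which there is no such ray, or under which a ray implies that (1.1) is infeasible (see Cottle, Pang and Stone [1]).

Eaves [4, 5] adapted Lemke's algorithm to stationary points on polyhedra. Talman and Van der Heyden [9] generalized it to arbitrary starting points, and Jones [6] enlarged the class of problems that their method is known to handle. Dai and Talman [2] treat arbitrary starting points in unbounded polyhedra. Kremers and Talman [7] follow stationary points on a simplex that grows out of a given point $z^0\ge0$. Their main result is that, barring degeneracy, this path can be traced by pivoting in $n$ equations and ends in a solution or a secondary ray. This is the sense in which their algorithm converges under the same conditions as Lemke's. The two algorithms need not succeed on the same instances, as Example 5.2 shows.

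The proof in [7] subdivides $\mathbb R^n_+$ into two families of regions and uses two pivot systems. It examines six kinds of end point, two of which require a change of variables. All this arises because the simplex changes its manner of growth when it reaches the boundary of the orthant. We express that change by one more complementary pair: the weight $\tau$ of the starting point is complementary to the growth $\rho$ of the simplex after it has reached the boundary. The six cases then become one rule, and the subdivision is not needed for convergence.

The path itself is due to Kremers and Talman. The idea closest to our treatment is that of von Stengel, van den Elzen and Talman [10], who take the weight of a starting vector as Lemke's artificial variable for two-person games, where the strategy sets are bounded. Pairing $\theta$ with the slack in a bound on $e^{\mathrm T}z$ goes back to Eaves [3]. The path argument is Lemke's, and the lexicographic perturbation is standard [1]. What we add is the use of the pair $(\tau,\rho)$ to join the bounded and unbounded parts of the path in one system. No result from these papers is assumed below.

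Section 2 sets up the system and also recovers Theorem 2.1 of [7]. Section 3 gives the pivot rule, and Section 4 proves convergence and identifies the path with that of [7]. Section 5 contains two examples. The convergence proof consists of Lemma 2.1, Section 3 and Theorem 4.1.

## 2. The pivot system

Fix $z^0\in\mathbb R^n_+$, put $s=e^{\mathrm T}z^0$, and choose $a>s$. Write $c^+=\max\{c,0\}$ and

$$g(z)=-Mz-q,\qquad \theta(z)=\max\{0,g_1(z),\dots,g_n(z)\}.$$

A point $z$ of a set $K$ is a *stationary point* of $g$ on $K$ if $(z-z')^{\mathrm T}g(z)\ge0$ for all $z'\in K$. The sets used in [7], denoted there by $\mathscr H(t)\cap\mathbb R^n_+$, are

$$K(t)=\{z\mid z\ge(1-t)^+z^0,\ e^{\mathrm T}z\le(1-t)s+ta\},\qquad t\ge0 .$$

They increase with $t$, and $K(0)=\{z^0\}$. We call $z$ *stationary* if it is a stationary point of $g$ on some $K(t)$.

Given $z$ and $t$, put

$$\tau=(1-t)^+,\quad \rho=(a-s)(t-1)^+,\quad x=z-\tau z^0,\quad \sigma=(1-t)s+ta-e^{\mathrm T}z. \tag{2.1}$$

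Thus $x$ and $\sigma$ are the slacks of $z$ in the constraints of $K(t)$. As $z$ runs through $K(t)$, the vector $(x,\sigma)$ runs through all nonnegative vectors with sum $a-a\tau+\rho$. This leads to the system

$$\mu-Mx-\tau Mz^0-\theta e=q, \tag{2.2}$$

$$e^{\mathrm T}x+\sigma+a\tau-\rho=a. \tag{2.3}$$

It has $n+1$ equations, and we arrange its variables in the $n+2$ pairs

$$(x_1,\mu_1),\ \dots,\ (x_n,\mu_n),\quad(\sigma,\theta),\quad(\tau,\rho).$$

Let $C$ be the set of nonnegative solutions in which at least one member of each pair is zero. With each point of $C$ we associate the vector $z=x+\tau z^0$.

**Lemma 2.1.** *At every point of $C$ the vector $z$ is stationary. Conversely, if $z$ is a stationary point of $g$ on $K(t)$, then (2.1), $\theta=\theta(z)$ and $\mu=\theta e-g(z)$ define a point of $C$.*

**Proof.** Equation (2.2) says that $g(z)=\theta e-\mu$. If $z,z'\in K(t)$ have slacks $(x,\sigma)$ and $(x',\sigma')$, it gives

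$$(z-z')^{\mathrm T}g(z)=(\mu^{\mathrm T}x'+\theta\sigma')-(\mu^{\mathrm T}x+\theta\sigma).$$

At a point of $C$, (2.3) and $\tau\rho=0$ imply $\tau\le1$, so (2.1) holds for some $t\ge0$. The first bracket on the right is nonnegative and the second is zero, so $z$ is stationary.

Conversely, for $\theta=\theta(z)$ the vector $(\mu,\theta)$ is nonnegative and has a zero component. Concentrating $(x',\sigma')$ on that component makes the first bracket zero. Stationarity then forces the second to be zero. □

A stationary $z$ is also a stationary point on the smallest $K(t)$ that contains it. This set has parameter

$$t(z)=\max\Big\{0,\ \frac{e^{\mathrm T}z-s}{a-s},\ 1-\frac{z_h}{z^0_h}\ \ (z^0_h>0)\Big\}. \tag{2.4}$$

Let $u(z)$ be the point of $C$ that Lemma 2.1 gives for $t=t(z)$. It depends continuously on $z$.

The rest of this section recovers the description of stationary points in [7] and is not used in Theorem 4.1. Let $e(j)$ be the $j$th unit vector, $r(j)=ae(j)-z^0$ for $j\le n$, and $r(n+1)=-z^0$. Let $T\subseteq\{1,\dots,n+1\}$. A point $z\ge0$ is *$T$-complete* if the $(n+1)$-vector $(\theta(z)e-g(z),\theta(z))$ vanishes on $T$. Say that $T$ *covers* $z^0$ if it contains every $h$ with $z^0_h>0$. Put

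$$A(T)=\big(z^0+\operatorname{cone}\{r(j)\mid j\in T\}\big)\cap\mathbb R^n_+,$$

$$A^0(T)=\{z\ge0\mid e^{\mathrm T}z\ge a,\ z_h=0\text{ for }h\notin T\},$$

with two exceptions: $A(T)=\emptyset$ if $n+1\in T$ and $T$ covers $z^0$, and $A^0(T)=\emptyset$ if $n+1\in T$ or $T$ covers $z^0$.

**Theorem 2.2** (Theorem 2.1 of [7]). *A point $z\ge0$ is stationary if and only if, for some $T$, it is a $T$-complete point of $A(T)$ or $A^0(T)$.*

**Proof.** Given $z$ and $t$, the unique $\lambda\in\mathbb R^{n+1}$ with sum $t$ and $z=z^0+\sum_j\lambda_jr(j)$ is given by

$$a\lambda=\big(x+(t-1)^+z^0,\ \sigma\big). \tag{2.5}$$

Let $z$ be $T$-complete. By Lemma 2.1 it suffices to find $t$ such that $(x,\sigma)$ is nonnegative and vanishes outside $T$. If $z\in A(T)$ has coefficients $\lambda$, take $t=\sum_j\lambda_j$. Then $0\le(x,\sigma)\le a\lambda$ by (2.5), since $x=z$ when $t>1$. If $z\in A^0(T)$, take the $t\ge1$ for which $\sigma=0$, so that $x=z$.

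Conversely, let $z$ be stationary, take $t=t(z)$, and let $T$ be the support of $(x,\sigma)$. By Lemma 2.1, $z$ is $T$-complete. If $\sigma>0$, neither of the first two terms in (2.4) attains the maximum, so $t\le1$ and $x_h=0<z^0_h$ for some $h$. Hence the exception for $A(T)$ does not apply. If $t\le1$ or $T$ covers $z^0$, then (2.5) shows that $z\in A(T)$. Otherwise $\sigma=0$, $z=x$ and $e^{\mathrm T}z=a+\rho$, so $z\in A^0(T)$. □

## 3. The steps of the algorithm

A *selection* is a set of $n+2$ variables, one from each pair. The points of $C$ at which all unselected variables vanish form the *piece* of that selection, provided there are any. For example, the selection $\{\mu_1,\dots,\mu_n,\theta,\tau\}$ gives the half-line

$$E_0:\qquad x=0,\quad\sigma=\rho=0,\quad\tau=1,\quad\mu=\theta e-g(z^0),\quad\theta\ge\theta(z^0),$$

on which $z=z^0$. We call the data *nondegenerate* if, at every point of $C$, the columns of the positive variables in (2.2)–(2.3) span $\mathbb R^{n+1}$.

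**Lemma 3.1.** *For nondegenerate data, the component of $C$ containing $E_0$ is a simple path of distinct pieces $E_0,E_1,\dots,E_k$ with $k\ge1$. The last piece is a half-line and the intermediate ones are segments.*

**Proof.** The $n+2$ selected columns of a piece have rank $n+1$. The piece is therefore the nonnegative part of a line, and it cannot be the whole line. At each of its points at most one selected variable vanishes.

If none vanishes, the point is interior to the piece and lies on no other piece. If one vanishes, the other $n+1$ columns are independent, so this variable is not constant on the line. The piece then has positive length and the point is an end point. It lies on exactly one other piece, obtained by exchanging the vanishing variable for its partner.

Regard the pieces as nodes and the end points as links. This is a finite graph in which segments have degree two and half-lines have degree one. The component of $E_0$ is thus a path that ends in another half-line. □

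The algorithm starts at the end point of $E_0$ and follows this path by repeating one step.

**Step.** If $z$ solves (1.1), stop. Otherwise exchange the selected variable that is zero for its partner, and raise the partner until another selected variable becomes zero. If none does, stop with a ray.

For degenerate data, replace $q$ by $q(\varepsilon)=q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^{\mathrm T}$ and write $b(\varepsilon)=(q(\varepsilon),a)$. Since $a\ne0$, the polynomial $y^{\mathrm T}b(\varepsilon)$ is nonzero for every $y\neq0$. So for small $\varepsilon>0$ the vector $b(\varepsilon)$ lies in none of the finitely many proper subspaces spanned by columns, and the perturbed data are nondegenerate.

The end points correspond to the nonsingular matrices $B$, formed from $n+1$ columns of different pairs, with $B^{-1}b(\varepsilon)>0$. These are sign conditions on finitely many polynomials. Hence the sequence of selections in Lemma 3.1 is the same for all small $\varepsilon>0$; it is the sequence produced by the lexicographic ratio test. As $\varepsilon\to0$, the end points converge to points of $C$, the first of which has $z=z^0$. Consecutive limits lie in a common piece, and the direction of the last half-line does not depend on $\varepsilon$. For degenerate data the algorithm follows this limiting path, in which some segments may have length zero.

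Each step needs only $n$ equations. On any piece one of $\tau,\rho$ is unselected, and (2.3) eliminates the other. If $\rho$ is unselected, put $(x,\sigma)=a\lambda$ to obtain

$$\mu=M\Big(z^0+\sum_{j=1}^{n+1}\lambda_jr(j)\Big)+q+\theta e. \tag{3.1}$$

If $\tau$ is unselected, we obtain

$$\mu=Mx+q+\theta e. \tag{3.2}$$

The eliminated variable, $\tau=1-\sum_j\lambda_j$ or $\rho=e^{\mathrm T}x+\sigma-a$, appears only in the ratio test. Up to scaling, (3.1) and (3.2) are the two pivot systems of [7].

## 4. Convergence issues

It remains to examine the last half-line.

**Theorem 4.1.** *Let $M$ and $q$ be arbitrary, $z^0\ge0$ and $a>e^{\mathrm T}z^0$. The algorithm, with lexicographic tie-breaking for degenerate data, follows a piecewise linear path of stationary points from $z^0$. After finitely many steps, each in a system of $n$ equations, it stops with a solution of* LCP$(q,M)$ *or with a secondary ray of Lemke's system (1.2).*

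**Proof.** By Lemma 2.1 and Section 3, only the nature of the final ray is in question. Denote the direction of $E_k$ by dotted letters, using the perturbed data if necessary. This direction is nonnegative and nonzero.

Suppose $\dot\rho=0$. Then (2.3) gives $\dot x=0$ and $\dot\sigma=\dot\tau=0$, and (2.2) gives $\dot\mu=\dot\theta e$, so $\dot\theta>0$. Hence $\theta$ and all $\mu_j$ are selected, and (2.3) reads $a\tau=a+\rho>0$. So $\tau$ is selected too, and $E_k=E_0$, contrary to Lemma 3.1. Thus $\dot\rho>0$.

Return to the original data, for which the final ray has the same direction. On this ray $\tau=0$, so $z=x$ and $(z,\mu,\theta)$ solves (1.2). If $\theta=0$ at its end point, the algorithm has found a solution. Otherwise $\theta>0$ along the whole ray, so $\sigma=0$ and $e^{\mathrm T}\dot z=\dot\rho>0$ by (2.3). The ray is secondary. □

Consequently, any condition that excludes secondary rays makes the algorithm find a solution from every $z^0\ge0$. Under any condition that makes a secondary ray imply infeasibility, it finds a solution whenever (1.1) is feasible.

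We now check that the path is the one considered by Kremers and Talman.

**Proposition 4.2.** *For nondegenerate data, every continuous, locally one-to-one curve of stationary points that starts at $z^0$ traces an initial part of the path described by $z$ along $E_1,\dots,E_k$.*

**Proof.** The map $u$ of Section 2 turns the curve into a continuous, locally one-to-one curve in $C$ that starts at the end point of $E_0$. By Lemma 3.1 the component of this point is homeomorphic to a line, so the curve moves monotonically along it. It cannot move into $E_0$, where $z$ is constant. □

By Theorem 2.2 this applies to the path of $T$-complete points in [7]. The six cases there record which variable has become zero: a component of $(x,\sigma)$ in Cases 1, 2 and 4, one of $\tau,\rho$ in Case 3, and a component of $(\mu,\theta)$ in Cases 5 and 6. The step counts can differ, because our rule divides a straight segment in two where it crosses $e^{\mathrm T}z=a$.

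If $z^0=0$, then $z=x$ and (2.2) is the equation in (1.2). Until a solution is reached we have $\theta>0$ and $\sigma=0$, and (2.3) merely determines $\tau$ and $\rho$ from $z$. The path is then Lemke's, with $E_0$ as its primary ray.

## 5. Some examples

The first example shows the single rule at work on a path that requires changes of pivot system in [7].

**Example 5.1.** Take the data of Example 5.2 in [7],

$$M=\begin{pmatrix}3&-3\\5&-2\end{pmatrix},\qquad q=\begin{pmatrix}-6\\-12\end{pmatrix},\qquad z^0=\begin{pmatrix}1\\2\end{pmatrix},\qquad a=5 .$$

The successive end points are as follows.

| $z^{\mathrm T}$ | $\tau$ | $\rho$ | $\theta$ | becomes zero | is raised |
|---|---|---|---|---|---|
| $(1,2)$ | $1$ | $0$ | $11$ | $\mu_2$ | $x_2$ |
| $(0,5)$ | $0$ | $0$ | $22$ | $\tau$ | $\rho$ |
| $(0,6)$ | $0$ | $1$ | $24$ | $\mu_1$ | $x_1$ |
| $(1,4)$ | $0$ | $0$ | $15$ | $\rho$ | $\tau$ |
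| $(7/3,4/3)$ | $2/3$ | $0$ | $3$ | $x_2$ | $\mu_2$ |
| $(3,1)$ | $1/2$ | $0$ | $0$ | $\theta$ | $\sigma$ |
| $(8/3,2/3)$ | $1/3$ | $0$ | $0$ | $\mu_2$ | stop |

The last point satisfies $Mz+q=0$. These are the points found in [7], together with $(1,4)$, where the path crosses $e^{\mathrm T}z=a$ without turning.

The second example shows why the comparison with Lemke's algorithm is stated in terms of rays.

**Example 5.2.** Let $n=1$, $M=-1$, $q=1$, $z^0=2$ and $a=3$. These data are nondegenerate. Lemke's algorithm stops at once with the solution $z=0$. The path from $z^0$ moves to $z=3$, where $\tau$ becomes zero, and continues along the secondary ray $z=3+\rho$, $\theta=2+\rho$, $\mu=0$. So success of Lemke's algorithm on a given instance does not imply success from every starting point, either here or in [7].

## References

[1] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem* (Academic Press, Boston, 1992).

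[2] Y. Dai and A.J.J. Talman, "Linear stationary point problems on unbounded polyhedra," *Mathematics of Operations Research* 18 (1993) 635–644.

[3] B.C. Eaves, "On the basic theorem of complementarity," *Mathematical Programming* 1 (1971) 68–75.

[4] B.C. Eaves, "Computing stationary points," *Mathematical Programming Study* 7 (1978) 1–14.

[5] B.C. Eaves, "Computing stationary points, again," in: O.L. Mangasarian, R.R. Meyer and S.M. Robinson, eds., *Nonlinear Programming 3* (Academic Press, New York, 1978) pp. 391–405.

[6] P.C. Jones, "A note on the Talman, Van der Heyden linear complementarity algorithm," *Mathematical Programming* 25 (1983) 122–124.

[7] H. Kremers and D. Talman, "A new pivoting algorithm for the linear complementarity problem allowing for an arbitrary starting point," *Mathematical Programming* 63 (1994) 235–252.

[8] C.E. Lemke, "Bimatrix equilibrium points and mathematical programming," *Management Science* 11 (1965) 681–689.

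[9] A.J.J. Talman and L. Van der Heyden, "Algorithms for the linear complementarity problem which allow an arbitrary starting point," in: B.C. Eaves et al., eds., *Homotopy Methods and Global Convergence* (Plenum Press, New York, 1983) pp. 267–285.

[10] B. von Stengel, A. van den Elzen and D. Talman, "Computing normal form perfect equilibria for extensive two-person games," *Econometrica* 70 (2002) 693–715.
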